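# Random Linear Network Coding Asymptotically Minimizes the Broadcast Decoding Delay over Fields of Size at Least 256

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decoding delay of random linear network coding over the erasure broadcast channel is known in detail. Previous studies did not determine whether another code over the same alphabet, possibly a nonlinear one, can be faster. In this work, we consider zero-error decoding without feedback. The alphabet size $q$, the erasure probability and the number of receivers are fixed, and the generation size grows. For every prime power $q\ge256$, we prove that no code improves on the average delay of random linear network coding by more than a vanishing number of time steps, with or without a deadline. The minimum average overhead at a receiver therefore tends to $\sum_{i\ge1}1/(q^i-1)$ symbols. If $q\ge256$ is not a prime power, this overhead cannot be attained. For $4\le q<256$, we obtain the lower bound $1/(q-1)$, which is within $1/(q-1)^2$ of the overhead of random linear network coding when $q$ is a prime power.

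**Index Terms:** Network coding, rateless coding, nonlinear codes, broadcast, delay, converse bound.

## I. Introduction

In random linear network coding (RLNC) [1], a transmitter broadcasts random linear combinations of $K$ source packets over a field of size $q$. A receiver needs slightly more than $K$ of them, because some are linearly dependent. Maximum distance separable codes avoid this overhead, but over a fixed alphabet they are too short to serve large generations. It is natural to ask how much of the overhead is due to the alphabet and how much to the use of random linear combinations.

Eryilmaz *et al.* [2] and Lucani *et al.* [3] bounded the average decoding delay of RLNC, and Nistor *et al.* [4] studied its distribution for two receivers. Chatzigeorgiou and Tassi [5] introduced transmission deadlines, compared systematic with non-systematic RLNC, and bounded the average overhead by $q/(q-1)^2$ received packets. These studies evaluate a given scheme. Optimality has been established within restricted classes. Subramanian and Leith [6] compared random binary fountain ensembles, and Kong *et al.* [7] proved that the simplex code has the shortest recovery time under uniform sampling among linear codes with its parameters.

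For unrestricted codes and one receiver, the problem is that of zero-error variable-length coding with stop feedback [8]. When decoding is allowed after every symbol, the converse bounds of Devassy *et al.* [9] and Papoutsidakis *et al.* [10] reduce to the requirement that $K$ symbols be received. They allow zero overhead, and Yang and Wesel [11] left the resulting gap open in the binary case. Linearity cannot simply be assumed: for $q=2$, random nonlinear codes outperform RLNC when $K$ is large [9], with an overhead of about $1.33$ [12, Sec. 6.3] instead of $1.61$.

This paper compares RLNC with all codes. Its contributions, which hold as $K\to\infty$ with the other parameters fixed, are the following:

- For every prime power $q\ge256$, RLNC is shown to minimize the average decoding delay of the system up to an additive $o(1)$. The same holds for the average number of transmissions under any deadline.
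- For $q\ge256$, the overhead $\sum_{i\ge1}1/(q^i-1)$ is shown to be attainable if and only if $q$ is a prime power.
- For every $q\ge4$, all codes are shown to need an average overhead of at least $1/(q-1)-o(1)$.

Section II describes the system and Section III states the results. Section IV introduces a stationary model and treats small alphabets. Section V proves the exact bound. Numerical values and conclusions follow in Sections VI and VII.

## II. System Model

A generation is a message $v$ drawn uniformly from a set of size $q^K$. A *column* is any map from the message set to an alphabet of size $q$. A *code* is a sequence of columns $x_1,x_2,\ldots$ known to the receivers. It may be random, provided that it is independent of the message and the erasures.

At time step $n$, the transmitter broadcasts $x_n(v)$ to $J$ receivers. Erasures occur with probability $\varepsilon\in(0,1)$, independently across time steps and receivers. The *list* of a receiver is the set of messages consistent with what it has received. Zero-error decoding is possible exactly when the list has one element. Let $T$ be the first time step at which all receivers can decode.

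A packet is thus one symbol. RLNC on longer packets applies the same code at every symbol position. A code that processes whole packets jointly is covered by taking $q$ to be the size of the packet alphabet.

The following measures extend those of [5] to arbitrary codes and to the whole system.

**Definition 1.** For a deadline $N$, the outage probability is $\Pr(T>N)$ and the average number of transmissions is $\bar n=\mathrm E\min(T,N)$.

**Definition 2.** The average decoding delay is $\bar d=\mathrm E\,T$. Its infimum over all codes is $\bar d^{\,*}$.

**Definition 3.** For $J=1$, the minimum overhead is $\omega^*=\liminf_{K\to\infty}[(1-\varepsilon)\bar d^{\,*}-K]$.

In RLNC, the columns are independent uniform linear forms on $\mathbb F_q^K$. One receiver decodes by time $n$ with probability
$$F(n)=\sum_{m=K}^{n}\binom nm\varepsilon^{n-m}(1-\varepsilon)^m\prod_{i=0}^{K-1}(1-q^{i-m}).$$
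It needs $K+\omega$ received packets, where $\omega$ is a sum of independent geometric variables with means $1/(q^i-1)$, $1\le i\le K$. Hence $\mathrm E\,\omega$ tends to
$$c_q=\sum_{i\ge1}\frac1{q^i-1}.$$
The receivers are independent given the code, so Jensen's inequality gives
$$\Pr(T\le n)\ge F(n)^J\quad\text{for RLNC}.\tag{1}$$
Systematic RLNC also satisfies (1), since its decoding probability at one receiver is at least $F(n)$ [5, Lemma 1].

We write $[y]^+=\max(y,0)$, $\mathrm E[X;A]=\mathrm E[X\mathbf 1_A]$ and $L=\ln q$.

## III. Minimum Decoding Delay

**Theorem 1.** *Fix a prime power $q\ge256$, $\varepsilon\in(0,1)$ and $J\ge1$. There are numbers $\eta_K\to0$ such that every code with $q^K$ messages satisfies*
$$\sum_{n\ge0}\bigl[\Pr(T\le n)-F(n)^J\bigr]^+\le\eta_K .$$

**Corollary 1.** *Under the same assumptions, no code reduces $\bar d$, or $\bar n$ for any deadline, by more than $\eta_K$ relative to systematic or non-systematic RLNC. Moreover,*
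$$\bar d^{\,*}=\sum_{n\ge0}\bigl(1-F(n)^J\bigr)+o(1),$$
*which equals $(K+c_q)/(1-\varepsilon)+o(1)$ when $J=1$.*

*Proof.* Apply Theorem 1 and (1) to $\bar n=\sum_{n<N}\Pr(T>n)$ and $\bar d=\sum_{n\ge0}\Pr(T>n)$. ∎

**Theorem 2.** *Fix $\varepsilon\in(0,1)$ and let $J=1$. For every integer $q\ge4$, we have $\omega^*\ge1/(q-1)$. For every integer $q\ge256$, we have $\omega^*\ge c_q$, with equality if and only if $q$ is a prime power.*

Both theorems are proved at the end of Section V.

## IV. The Stationary Model

A *model* is a finite set $V$ with a distribution $\mu$ on columns defined on $V$, such that
$$p(u,v):=\Pr_{x\sim\mu}\bigl(x(u)=x(v)\bigr)\ge1/q\quad\text{for all }u\ne v.$$
This condition is a pointwise form of the Plotkin bound [13]. Appendix B shows that the late lists of any code satisfy it approximately, with high probability.

For nonempty $Z\subseteq V$, draw $v$ uniformly from $Z$ and draw independent columns from $\mu$. Let $Z_t$ be the set of elements of $Z$ that agree with $v$ on the first $t$ columns, and put $k_t=|Z_t|$. Given the columns and lists so far, $v$ is uniform on $Z_t$, so the lists form a Markov chain. Its law is denoted by $\Pr_Z$, and the subscript is omitted when $Z=V$. Let $\tau$ be the first time at which $k_t=1$, and put $d(Z)=\mathrm E_Z\tau$.

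**Definition 4.** A number $c\ge0$ is *admissible* if, for every $\delta>0$, all models with sufficiently large $|V|$ satisfy $d(V)\ge\log_q|V|+c-\delta$.

Let $M_n$ be binomial with parameters $n$ and $1-\varepsilon$. Put $a_n=\Pr(M_n\ge K)$, $b_n=\Pr(M_n=K)$ and $A_n(c)=a_n^J-cJa_n^{J-1}b_n$.

**Proposition 1.** *Fix $q$, $\varepsilon$ and $J$. If $c$ is admissible, then $\sum_n[\Pr(T\le n)-A_n(c)]^+\to0$ as $K\to\infty$, uniformly over all codes. If $q$ is a prime power, then $\sum_n|F(n)^J-A_n(c_q)|\to0$.*

The proof is given in Appendix B. It remains to find admissible numbers. We may assume that $p(u,v)<1$ for all $u\ne v$, since otherwise $d(V)=\infty$.

Any $t$ columns divide a set into at most $q^t$ *blocks* of agreeing elements. Therefore
$$\mathrm E_Z[1/k_t]\le q^t/|Z|.\tag{2}$$
Separating two messages takes at least $q/(q-1)$ steps on average. Also, one column isolates at most $q-1$ elements of a set of size $k>q$. For $k=|Z|$, these facts give
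$$d(Z)\ge\frac q{q-1}\quad(k\ge2),\qquad d(Z)\ge\frac q{q-1}+1-\frac qk\quad(k>q).\tag{3}$$
We also use the nonnegative function $h(y)=y\ln y-y+1$.

**Proposition 2.** *For $q\ge4$, the number $1/(q-1)$ is admissible.*

*Proof.* We show by induction that $d(Z)\ge\log_qk+1/(q-1)$ for $k\ge2$. Put $m=k/q$. The claim follows from (3) if $m\le1$ or $1-1/m\ge(\ln m)/L$. By concavity in $\ln m$, this covers $m\le2.2$ for $q\ge5$, and $m\le2$ for $q=4$.

For larger $m$, use $d(Z)=1+\mathrm E_Zd(Z_1)$. Constant columns only add delay. It suffices to show that a column with block sizes $y_1,\ldots,y_q$, of which $j$ equal one, satisfies
$$\sum_iy_i\ln(y_i/m)\ge jL/(q-1).$$
The left side is $\sum_im\,h(y_i/m)\ge j(m-1-\ln m)$. This suffices for $m\ge2.2$ when $q\ge5$, and for $m\ge2.5$ when $q=4$.

Only $q=4$, $k=9$ remains. By convexity, the left side is then at least $(9-j)\ln\frac{9-j}{4-j}-9\ln\frac94$, which exceeds $0.54j>jL/3$ for $j=1,2,3$. ∎

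## V. Alphabets of Size at Least 256

Throughout this section $q\ge256$, so $L>5.545$ and $L/q<0.0217$.

We compare the delay with a potential that is exact for linear codes. Only columns that remove a few messages from a large list can gain against it. Such columns damage the lists of size $q$ that occur near the end of decoding. The same damage could have occurred at many earlier steps, and we show that its total cost outweighs the gain.

### A. Cost and Gain

For real $k\ge1$, define
$$\psi(k)=\log_qk+c_q-\sum_{j\ge1}\frac1{kq^j-1}.$$
Then $\psi(1)=0$ and $\psi(k)-\psi(k/q)=k/(k-1)$ for $k\ge q$.

A list is *small* if it has at most $q^2/2$ elements, and *large* otherwise. A set of exactly $q$ elements is a *line*. Let $\sigma$ be the first time at which the list is small. For small $Z$, put $\zeta(Z)=d(Z)-\psi(|Z|)$.

**Lemma 1.** *Let $Z$ be small, with $k=|Z|$. Then $\zeta=\zeta(Z)\ge0$, and:*

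- *(a) If $k\notin\{1,q\}$, then $\zeta\ge1/(qL)$.*
- *(b) If $k=q$ and $\eta>0$, the probability that $p(u,v)>(1+\eta)/q$ for some $u\in Z\setminus\{v\}$ is at most $q\zeta/\eta$.*
- *(c) The sum $\sum_{t\ge0}\Pr_Z(2\le k_t<q)$ is at most $q\zeta$ if $k=q$, and at most $1.01qL\zeta$ in all cases.*

Now let $Z$ be large, with $k=|Z|$. Suppose that a column divides it into blocks of relative sizes $\alpha_1\ge\dots\ge\alpha_q\ge0$. With $H$ denoting entropy to base $q$, put
$$f=1-\alpha_1,\qquad\lambda=qf,\qquad D=1-H(\alpha),\qquad\chi=\frac{q\sum_i\alpha_i^2-1}{q-1},$$
$$S=\sum_{i:\alpha_i>0}\alpha_i\psi(k\alpha_i)-\psi(k/q)-\frac{k\chi}{k-1}.$$
The column is *coarse* if $f<1/2$, and *peeling* if $0<\lambda<3$. We apply these terms also to steps taken from large lists.

The condition $p\ge1/q$ gives $\Delta(Z):=\mathrm E\chi-1/k\ge0$, with equality only if all pairs in $Z$ have $p=1/q$.

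**Lemma 2.** *For a large list $Z$ of size $k$:*

- *(a) A non-coarse column has $S\ge D/4$.*
- *(b) A coarse, non-peeling column has $S\ge f/(31L)$.*
- *(c) A peeling column has $S\ge-G$, where*
$$G=\frac fL\ln\Bigl(3.2\min\Bigl\{\frac1\lambda,\frac k{q^2}\Bigr\}\Bigr),\qquad\frac f{31L}\le G\le0.0009 .$$
- *(d) A column is coarse with probability at most $4.1(1/k+\Delta(Z))$, and peeling with probability at most $1.03(1/k+\Delta(Z))$.*

Both lemmas are proved in Appendix A. Set $G=0$ for non-peeling columns. Define the nonnegative cost of a list by
$$\gamma(Z)=\begin{cases}\Delta(Z)+\mathrm E[S;\text{non-peeling}],&Z\text{ large},\\ \zeta(Z),&Z\text{ small}.\end{cases}$$
The total cost, the total gain and their maximum are
$$\mathcal C=\mathrm E\sum_{t\le\sigma}\gamma(Z_t),\qquad\mathcal G=\mathrm E\sum_{t<\sigma}G(Z_t,x_{t+1}),\qquad\Lambda=\max(\mathcal C,\mathcal G).$$
All three are finite. For large $Z$, the definitions give
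$$1+\mathrm E_Z\psi(k_1)-\psi(k)=\mathrm E S+\frac{k}{k-1}\Delta(Z).$$
Summing up to time $\sigma$, we obtain
$$d(V)\ge\psi(|V|)+\mathcal C-\mathcal G.\tag{4}$$

We also need the cost incurred before the first coarse step,
$$C(Z)=\mathrm E_Z\sum_{t\le\sigma}\gamma(Z_t)\,\mathbf 1\{\text{the first }t\text{ steps are non-coarse}\}.$$
A non-coarse step at least halves the list. Interchanging sums therefore gives, for any function $w\ge0$,
$$\mathrm E\sum_{t<\sigma}w(k_t)C(Z_t)\le\mathcal C\,\sup\sum_jw(y_j).\tag{5}$$
The supremum is over finite sequences with $y_0>q^2/2$ and $y_{j+1}\ge2y_j$.

For $t\le\sigma$, let $R_t$ be the product of the factors $qk_{j+1}/k_j$ over the non-coarse steps with $j<t$.

**Lemma 3.**

- *(a) The probability that $R_t$ leaves $[1/2,2]$, or that $v$ is outside the largest block at some coarse step, is at most $83L\Lambda$.*
- *(b) From a large list $Z$, the probability that $R_t$ leaves $[1/2,2]$ before any coarse step is at most $21L\,C(Z)$. For $[4/5,5/4]$, it is at most $173L\,C(Z)$.*

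*Proof.* Let $\Phi(y)=1/y-1+\ln y\ge0$. Fix a non-coarse column and average over $v$. The factor $qk_{j+1}/k_j$ has mean reciprocal at most $1$ and mean logarithm $LD\le4LS$. Thus, for any stopping time $\rho\le\sigma$,
$$\mathrm E_Z\Phi(R_\rho)\le4L\,\mathrm E_Z\sum_{t<\rho}\gamma(Z_t).$$
Outside the two intervals, $\Phi$ exceeds $4/21$ and $4/173$, respectively. Stopping at the first exit or coarse step proves (b).

Stopping only at the first exit bounds the first event in (a) by $21L\mathcal C$. By Lemma 2(b) and (c), the second event has probability at most $31L(\mathcal C+\mathcal G)$. ∎

### B. Gains Require Defective Lines

For a line $\ell$ and an ordered pair $\pi$ of distinct elements of $\ell$, define the *defect*
$$\theta(\pi,\ell)=\Pr_{x\sim\mu}(x\text{ agrees on }\pi\text{ but is not constant on }\ell).$$
If $Z_\sigma$ is a line, draw $u$ uniformly from $Z_\sigma\setminus\{v\}$ and put $\Theta=\theta((v,u),Z_\sigma)$. Otherwise put $\Theta=0$. Lemma 1(c) gives
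$$\mathrm E\,\Theta\le q\,\mathcal C.\tag{6}$$

**Lemma 4.** *We have*
$$\mathcal G\le0.75\,\mathcal C+\frac{1.05}q\sum_{i\ge3}(i-1.42)\,\mathrm E\min(\Theta,1.3q^{-i}).$$

*Proof.* Fix a large list $Z$ of size $k$, and put $y=\ln(3.2k/q^2)>0$. For the chain started at $Z$, let $A$ be the event that no step is coarse, $R_t$ stays in $[4/5,5/4]$, and $Z_\sigma$ is a line.

On $A$ we have $R_\sigma=q^{\sigma+1}/k$. Hence $\sigma=i-1$, where $i\ge2$ is the unique integer with $0.8q^i\le k\le1.25q^i$. If there is no such integer, $A$ is empty and the terms involving $i$ below are omitted. Let $A'\subseteq A$ require in addition that
$$p(u,v)\le\frac1q\Bigl(1+\frac1{5(i-1)}\Bigr)\quad\text{for all }u\in Z_\sigma\setminus\{v\}.$$

Fix a peeling column $x$ for $Z$, independently of the chain. Let $B$ be the complement in $Z$ of its largest block, so that $|B|=fk$. There are three ways in which $A'$ can fail while $v\in B$.

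1. A coarse step occurs. Up to the first such step, the sum of $1/k_t$ over large lists is at most $4/q^2$. By Lemma 2(d), this case has probability at most $17f/q^2+4.1C(Z)$.
2. No step is coarse, but $R_t$ leaves its interval. This has probability at most $173L\,C(Z)$.
3. Neither happens. Then $k_\sigma>1$, and either $Z_\sigma$ is not a line or the condition on $p$ fails. Since $5(i-1)\le5(1+y/L)\le L(1+y/5)$, Lemma 1(a) and (b) bound this case by $qL(1+y/5)C(Z)$.

Consequently,
$$\Pr_Z(v\in B,A')\ge f-\delta,\qquad\delta=\frac{17f}{q^2}+1.7qL(1+y/5)C(Z).\tag{7}$$
Put $j=|Z_\sigma\cap B|$. Summing, over pairs in $B$, the probability of agreeing for $i-1$ steps gives
$$\mathrm E_Z[j-1;\,v\in B,A']\le f\cdot fk\cdot e^{1/5}q^{1-i}\le1.53f\lambda.\tag{8}$$

For a line $\ell$, let $\theta_x(\ell)$ be the fraction of its ordered pairs on which $x$ agrees, or zero if $x$ is constant on $\ell$. If $Z_\sigma$ is a line and $j\ge1$, then $\theta_x(Z_\sigma)\ge[1-2j/q]^+$. Given the lists, $v\in B$ has probability $j/q$. Put $b=1/(1+1.53\lambda)$ and use $1/j\ge2b-b^2j$. By (7) and (8),
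$$\frac1q\mathrm E_Z[\theta_x(Z_\sigma);A]\ge\mathrm E_Z\Bigl[\frac1j-\frac2q;\,v\in B,A'\Bigr]\ge bf-2b\delta-\frac{2f}q .$$
Since $1/b<5.6$, rearranging gives
$$f\le1.05\Bigl(\frac{1+1.53\lambda}q\,\mathrm E_Z[\theta_x(Z_\sigma);A]+3.4qL(1+y/5)C(Z)\Bigr).$$
Multiply by $G/f=\min\{\ln(3.2/\lambda),y\}/L$, and use
$$\lambda\ln(3.2/\lambda)\le1.18,\qquad y\le\ln4+(i-2)L,\qquad y(1+y/5)\le1.08e^{y/2}\le2\sqrt k/q .$$
The result is
$$G\le\frac{1.05}q(i-1.42)\,\mathrm E_Z[\theta_x(Z_\sigma);A]+7.14\sqrt k\,C(Z).\tag{9}$$

By Lemma 2(d), the restriction of $\mu$ to peeling columns is a sum of two measures with masses at most $1.03\Delta(Z)$ and $1.03/k$. On the first we use $G\le0.0009$, and on the second we use (9). The second measure gives the event defining $\theta(\pi,\ell)$ a mass of at most $\min(\theta(\pi,\ell),1.3q^{-i})$. Therefore
$$\mathrm E_xG\le0.001\Delta(Z)+\frac{7.36}{\sqrt k}C(Z)+\frac{1.05}q(i-1.42)\,\mathrm E_Z[\min(\Theta,1.3q^{-i});A].$$

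Sum this inequality along the chain started at $V$. The first terms total at most $0.001\mathcal C$. By (5), the second terms total at most $7.36\cdot4.83\,\mathcal C/q\le0.139\mathcal C$. On each path, a given $i$ occurs in the third terms at most once, namely at $t=\sigma-i+1$. By (6), the value $i=2$ contributes at most $0.609\mathcal C$. ∎

### C. Small Defects Are Costly

The coefficients in Lemma 4 grow with $i$, so (6) does not suffice for small defects. The next lemma improves it by a switching argument.

**Lemma 5.** *Let $s\ge1$ be an integer and let $0<\nu\le1/(8sq)$. Then*
$$\mathrm E[\Theta;\Theta\le\nu]\le q\Bigl(\frac{1.01L}s+\nu s+810\nu L\Bigr)\Lambda+\nu\min\Bigl(1,\frac{q^{s+1}}{|V|}\Bigr).$$

*Proof.* Call a pair $\pi$ *crowded in $Z$* if it lies in two distinct lines $\ell\subseteq Z$ with $\theta(\pi,\ell)\le\nu$.

*Step 1: pairs that are not crowded.* Let $\mathcal E$ be the event that $Z_\sigma$ is a line, $\Theta\le\nu$, $\sigma\ge s$, and $(v,u)$ is not crowded in $Z_{\sigma-s}$.

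Fix $t\ge s$, a pair $\pi=(v,u)$ and a line $\ell$ containing it with $\theta(\pi,\ell)\le\nu$. Let $\mathcal E_{t,\pi,\ell}$ be the set of sequences of $t$ columns for which message $v$ has $\sigma=t$ and $Z_t=\ell$, and $\pi$ is not crowded in $Z_{t-s}$. Then
$$\mathrm E[\Theta;\mathcal E]=\frac1{|V|(q-1)}\sum_{t,\pi,\ell}\theta(\pi,\ell)\Pr(\mathcal E_{t,\pi,\ell}).$$
Insert a column that agrees on $\pi$ but is not constant on $\ell$, at one of the $s+1$ positions after the first $t-s$ columns. Each position gives a set of sequences of length $t+1$ with probability $\theta(\pi,\ell)\Pr(\mathcal E_{t,\pi,\ell})$.

For fixed $t$ and $\pi$, these sets are disjoint over all lines and positions. Indeed, $Z_{t-s}$ is unchanged, and it determines $\ell$ because $\pi$ is not crowded. The inserted column is then the only one that is not constant on $\ell$.

After the insertion, $Z_{t+1}$ is a proper subset of $\ell$ containing $v$ and $u$. For a given $v$ and a given sequence, there are therefore fewer than $q-1$ possible $u$. By Lemma 1(c),
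$$(s+1)\,\mathrm E[\Theta;\mathcal E]\le\sum_t\Pr(2\le k_{t+1}<q)\le1.01qL\,\mathcal C.\tag{10}$$

*Step 2: the fraction of crowded pairs.* Let $Z$ be large, with $k=|Z|\le4q^{s+1}$. We claim that at most a fraction $37qL\,C(Z)$ of its ordered pairs are crowded.

For $\pi=(v,u)$, let $Q_\pi$ be the law of the lists of $v$, started at $Z$, when each column is conditioned to agree on $\pi$. This conditioning multiplies the probability of a column by at most $q$. Let $Q$ be the average of $Q_\pi$ over all ordered pairs in $Z$. On histories of $t\le\sigma$ non-coarse steps, summing over $u$ gives
$$\frac{dQ}{d\Pr_Z}\le q^t\,\frac{k_t-1}{k-1}\le R_t.\tag{11}$$

Let $\rho$ be the first time at which the list is small, a coarse step has just occurred, or $R_t>2$. Then $\rho\le s$, since $s$ non-coarse steps with $R_s\le2$ leave at most $8q$ elements. If no step up to $\rho$ is coarse, then $R_\rho\le q$.

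Suppose that $\pi$ is crowded. Under $Q_\pi$, both of its lines remain in the list for $s$ steps with probability at least $1-2sq\nu\ge3/4$. In that case $k_\rho>q$. By Lemma 2(d), step $\rho$ is coarse with probability at most $16.4/q+4.1q\,\mathrm E_{Q_\pi}\sum_{t<\rho}\Delta(Z_t)$. Writing $U$ for the event that no step up to $\rho$ is coarse, we obtain
$$0.68\le4.1q\,\mathrm E_{Q_\pi}\sum_{t<\rho}\Delta(Z_t)+Q_\pi(U,R_\rho>2)+Q_\pi(U,R_\rho\le2,\rho=\sigma,k_\sigma>q).$$
By (11), Lemma 3(b) and Lemma 1(a), the average of the right side over all pairs is at most $(8.2q+21qL+2qL)C(Z)\le25qL\,C(Z)$. This proves the claim.

*Step 3: the remaining events.* If $0<\Theta\le\nu$ and $\mathcal E$ fails, then $Z_\sigma$ is a line and one of the following holds.

1. $\sigma<s$. By (2), this has probability at most $\min(1,q^{s+1}/|V|)$.
2. $p(u,v)>(1+1/s)/q$. By Lemma 1(b), this has probability at most $qs\,\mathcal C$.
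3. $\sigma\ge s$ and $k_{\sigma-s}>4q^{s+1}$. The last $s$ factors $qk_{j+1}/k_j$ then have product below $1/4$. A coarse step with $v$ in the largest block has a factor above $1$, so the event in Lemma 3(a) occurs. The probability is at most $83L\Lambda\le qL\Lambda$.
4. None of the above holds, and $(v,u)$ is crowded in $Z_{\sigma-s}$.

In the last case, the pair agrees on $s$ further columns with probability at most $eq^{-s}$. By Step 2 and (5), this case has probability at most
$$\mathrm E\sum_{t<\sigma}\mathbf 1\{k_t\le4q^{s+1}\}\,\frac{e\,k_t}{(q-1)q^s}\,37qL\,C(Z_t)\le809qL\,\mathcal C .$$
Multiply the four bounds by $\nu$ and add the bound on $\mathrm E[\Theta;\mathcal E]$ from (10). ∎

### D. The Exact Overhead

**Proposition 3.** *For $q\ge256$, the number $c_q$ is admissible.*

*Proof.* For $i\ge3$, put $\nu_i=16q^{-i}$ and $s_i=2q\cdot16^{i-3}$. Then $s_iq\nu_i\le32/q\le1/8$.

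Suppose that $\Theta>0$, and let $m$ be the number of $i\ge3$ with $\Theta\le\nu_i$. Then $\Theta>16q^{-m-3}$, so
$$1.05\sum_{i\ge m+3}(i-1.42)\cdot1.3q^{-i}\le(0.14+0.09m)\Theta .$$
Bounding the minimum by $\Theta$ in the other $m$ terms gives
$$1.05\sum_{i\ge3}(i-1.42)\min(\Theta,1.3q^{-i})\le0.14\,\Theta+1.8\sum_{i\ge3}(i-2)\,\Theta\,\mathbf 1\{\Theta\le\nu_i\}.$$
Apply (6) to the first term and Lemma 5 to the others. We have
$$\frac{1.01L}{s_i}+\nu_is_i+810\nu_iL\le0.016\cdot16^{3-i},\qquad1.8\sum_{i\ge3}(i-2)16^{3-i}<2.1 .$$
Lemma 4 now gives $\mathcal G\le(0.75+0.14+0.04)\Lambda+r$, where
$$r=\frac{1.8}q\sum_{i\ge3}(i-2)\,\nu_i\min\Bigl(1,\frac{q^{s_i+1}}{|V|}\Bigr).$$
By dominated convergence, $r\to0$ as $|V|\to\infty$. Whether $\Lambda=\mathcal C$ or $\Lambda=\mathcal G$, it follows that $\mathcal G\le0.93\,\mathcal C+15r$. By (4),
$$d(V)\ge\psi(|V|)+0.07\,\mathcal C-15r.\tag{12}$$
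Finally, $\psi(k)-\log_qk\to c_q$. ∎

The remaining cost in (12) forces a geometric structure when equality is approached. A *linear space* is a point-line geometry in which any two points lie on exactly one line. Buekenhout [14] proved that a linear space is an affine space if every line has at least four points and every three non-collinear points generate an affine plane. We also use the classical fact that a finite affine space of dimension at least three is defined over a finite field.

**Proposition 4.** *If $q\ge256$ is not a prime power, then some $c>c_q$ is admissible.*

*Proof.* Suppose that no $c>c_q$ is admissible. Then there are models with $|V|\to\infty$ and $\limsup\,[d(V)-\psi(|V|)]\le0$. By (12) and the bound preceding it, $\mathcal C\to0$ and $\mathcal G\to0$.

Consider the first list of size at most $q^4$. By Lemma 3(a), its size exceeds $q^2$ with probability tending to one. Its own total cost and gain tend to zero in mean. We can therefore choose models of one fixed size in $(q^2,q^4]$ whose cost and gain tend to zero and whose column distributions converge. In the limit, $\Delta=0$, so all pairs have $p=1/q$. Cost and gain are continuous at this limit, and both vanish.

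From now on, consider only columns and lists of positive probability in the limit model. By Lemma 2, each column is constant on a large list or divides it into $q$ equal blocks. By Lemma 1, the list $Z_\sigma$ has $q$ elements, and each column is constant or injective on it. In particular, some list $X$ has $q^3$ elements.

Call the proper blocks of $X$ *planes*, and reserve the word *line* for the proper blocks of planes. Since $\mathrm E\chi=1/k$, a column is constant on $X$ with probability $q^{-3}$, and on a given plane with probability $q^{-2}$. Both are below $1/q$. Hence every pair in $X$ lies in a plane, and every pair in a plane lies on a line of that plane.

Let $\ell$ be a line and $w\in X\setminus\ell$. The expected number of elements of $\ell$ that agree with $w$ is one. That number is exactly one when the column is injective on $\ell$, which has probability $1-1/q$. Therefore a column is constant on $\ell\cup\{w\}$ with probability $q^{-2}$.

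Since $q^{-2}>q^{-3}$, the set $\ell\cup\{w\}$ lies in a plane. Since $q^{-2}<1/q$, no line contains $w$ and two points of $\ell$. Thus $X$ is a linear space in which every non-collinear triple lies in a subspace with $q^2$ points and $q$ points per line. Such a subspace is an affine plane, and the triple generates it. By Buekenhout's theorem, $X$ is a three-dimensional affine space of order $q$. Hence $q$ is a prime power. ∎

*Proof of Theorems 1 and 2.* Theorem 1 follows from Propositions 1 and 3.

For $J=1$, we have $\sum_n(1-a_n)=K/(1-\varepsilon)$ and $\sum_nb_n=1/(1-\varepsilon)$. Proposition 1 therefore gives $\omega^*\ge c$ for every admissible $c$. Theorem 2 follows from Propositions 2–4, because RLNC attains $c_q$ when $q$ is a prime power. ∎

## VI. Numerical Results

Table I evaluates the bounds on the limiting overhead, measured in received symbols.

**Table I. Limiting average overhead at one receiver**

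| $q$ | Converse of [10] | Theorem 2 | RLNC, $c_q$ | Upper bound of [5] |
|---|---|---|---|---|
| 4 | 0 | 0.3333 | 0.4211 | 0.4444 |
| 16 | 0 | 0.06667 | 0.07085 | 0.07111 |
| 256 | 0 | 0.00393689 | 0.00393689 | 0.00393695 |

For $\varepsilon=0.1$ and $K\to\infty$, replacing RLNC by any other code can save a receiver at most $0.098$ time steps per generation over $\mathbb F_4$, and at most $0.0047$ over $\mathbb F_{16}$. Over $\mathbb F_{256}$, the possible saving tends to zero.

## VII. Conclusions and Future Directions

RLNC was compared with all codes over the same alphabet, under zero-error decoding and for a fixed number of receivers. For fields with at least 256 elements, its delay was shown to be optimal up to a term that vanishes with the generation size. Over these fields, the expressions of [5] therefore describe the limiting performance of the best possible code.

The exact minimum overhead remains undetermined for $q<256$ and for alphabets whose size is not a prime power. Theorem 1 is false for $q=2$, while the threshold 256 comes from our estimates. We conjecture that the theorem holds for every prime power $q\ge3$. Our proof gives no rate for $\eta_K$, so useful converse bounds for short generations are also open.

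## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The case $k=1$ is trivial, and (3) gives $\zeta\ge0$ for $k=q$.

(a) For $2\le k<q$, (3) gives $\zeta\ge\psi(q)-\psi(k)\ge\log_q(q/k)\ge1/(qL)$.

For $k>q$, put $m=k/q$. Subtracting the two series term by term gives $\psi(k)-\psi(q)\le\log_qm+2(1-1/m)/q^2$. By (3),
$$\zeta\ge(1-2/q^2)(1-1/m)-(\ln m)/L .$$
The right side is concave in $\ln m$. It is at least $0.99/q-1/(qL)$ at $m=1+1/q$, and at least $(\ln2)/L-3/q$ at $m=q/2$. Both values exceed $1/(qL)$.

(b) Let $\tau_u$ be the time at which $u$ is separated from $v$. Given $v$, it has mean $1/(1-p(u,v))$. Hence
$$\mathrm E[\tau\mid v]-\frac q{q-1}\ge\max_{u\ne v}\Bigl(p(u,v)-\frac1q\Bigr)\ge0 .$$
The left side has mean $\zeta$, and Markov's inequality applies.

(c) For $k=q$, the number of times with $2\le k_t<q$ is $\tau-\min_u\tau_u\le\sum_u(\tau-\tau_u)$. Its mean is at most $(q-1)\zeta$.

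For $2\le k<q$, the mean is $d(Z)\le q/(q-1)+\zeta$. For $k>q$, it is at most $d(Z)-1\le1+\zeta$, since $\psi(q^2/2)<2$. In both cases, (a) gives the bound $1.01qL\zeta$. ∎

*Proof of Lemma 2.* Put $g(0)=0$ and, for $y\ge1$,
$$g(y)=\sum_{j\ge1}q^{-j}\Bigl(1+\frac1{yq^j-1}\Bigr).$$
Then $y\psi(y)=y\log_qy+c_qy-g(y)$, and
$$S=D-\frac{k\chi}{k-1}-\frac1k\Bigl[\sum_ig(k\alpha_i)-q\,g(k/q)\Bigr].\tag{13}$$
We have $qLD=\sum_ih(q\alpha_i)$ and $\sum_i(q\alpha_i-1)^2=q(q-1)\chi$. The ratio
$$\frac{h(y)}{(y-1)^2}=\int_0^1\frac{1-t}{1+t(y-1)}\,dt$$
is decreasing. Evaluating it at $q$ and at $q/2$ gives
$$D\ge0.8\chi\ \text{ always},\qquad D\ge2\Bigl(1-\frac{1+\ln2}L\Bigr)\chi\ge1.38\chi\ \text{ if }\alpha_1\le\tfrac12.\tag{14}$$

(a) Put $m=k/q$. For $y\ge1$, the function $g$ exceeds its tangent at $m$ by
$$\sum_{j\ge1}\frac{q^j(y-m)^2}{(mq^j-1)^2(yq^j-1)}\le\frac2{q^2}\Bigl(\frac ym-1\Bigr)^2 .$$
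At $y=0$, it lies below that tangent. The bracket in (13) is therefore at most $2\chi$. By (14), $S\ge D-1.001\chi\ge D/4$.

(b), (c) A constant column has $S=0$, so assume $0<f<1/2$. Subtracting (13) for a constant column gives
$$S=\frac k{k-1}(1-\chi)-H(\alpha)-\frac1k\Bigl[\sum_ig(k\alpha_i)-g(k)\Bigr].$$
There are at most $fk$ nonempty blocks besides the largest, and each has $g\le c_q\le1.008/q$. Also, $|g'|\le17/q^6$ on $[k/2,k]$. The bracket is therefore at most $1.01fk/q$.

Let $\beta=(0,\alpha_2/f,\ldots,\alpha_q/f)$. Then
$$1-\chi=2f-f^2+\frac{2f(1-f)}{q-1}-f^2\chi(\beta),\qquad H(\alpha)\le\frac fL\ln\frac ef+fH(\beta).$$
Since $2f(1-f)/(q-1)\ge f/q$, we obtain
$$-\frac{LS}f\le\ln\frac ef-2L+fL+L\bigl(H(\beta)+f\chi(\beta)\bigr)+0.001.\tag{15}$$
By (14), $H(\beta)+f\chi(\beta)\le1$. The right side of (15) is thus at most
$$\ln(e/\lambda)+\lambda L/q+0.001 .$$
This function is convex in $\lambda$, and it is below $-1/31$ at $\lambda=3$ and at $\lambda=q/2$. This proves (b).

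For $\lambda<3$, the same function is at most $\ln(3.2/\lambda)$. Using instead $H(\beta)\le\log_q(fk)$ and $\chi(\beta)\le1$ bounds (15) by
$$\ln(ek/q^2)+2fL+0.001\le\ln(3.2k/q^2).$$
Hence $S\ge-G$. The bounds on $G$ follow from $\ln(3.2/3)>1/31$ and $\lambda\ln(3.2/\lambda)\le1.18$.

(d) The Cauchy–Schwarz inequality gives $\chi\ge(1-qf/(q-1))^2$. This exceeds $0.248$ for coarse columns and $0.976$ for peeling columns. Apply Markov's inequality with $\mathrm E\chi=1/k+\Delta(Z)$. ∎

## Appendix B: Proof of Proposition 1

Take any $n$ columns on $q^K$ messages and read them in uniformly random order. Let $\tau$ be the number read before the list of a uniform message is a singleton, with $\tau=\infty$ if this never happens. Inequality (2) holds here too, so
$$\Pr(\tau\le t)\le q^{t-K}.\tag{16}$$
We first show that, for every $\delta>0$, there is an integer $W$ such that
$$\mathrm E\,\xi\ge c-4\delta,\qquad\xi=\min(\tau-K,W),\tag{17}$$
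whenever $K$ and $n-K$ are large enough, uniformly in the columns.

Choose $k_*\ge2$ such that the bound in Definition 4 holds for sizes at least $k_*$, and fix a large integer $r$. There exist $\eta\in(0,1/q)$ and $W\ge2r$ with the following property. For independent columns from any distribution on a set of size $k\in[k_*,q^{2r}]$ with all $p\ge1/q-\eta$, the decoding time $\tau'$ satisfies
$$\mathrm E\min(\tau',W)\ge\log_qk+c-2\delta.\tag{18}$$
Otherwise, take a convergent sequence of counterexamples of one size, with $\eta\to0$ and $W\to\infty$. Each truncated mean is continuous in the distribution, so the limit would be a model contradicting the choice of $k_*$.

Fix an integer $m$ with $q^{2r}(1-q\eta)^{m/2}\le q^{-r}$. Read $K-r-m$ columns, and let $\mu$ be uniform on those that remain. Replace the next $m+r+W$ columns by independent draws from $\mu$. The usual coupling of sampling with and without replacement changes $\mathrm E\xi$ by at most $(m+r+W)^3/(n-K)$, which is eventually below $\delta$. Inequalities (2) and (16) remain valid.

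Let $Z$ be the list after $K-r$ columns, and put $Y=\log_q|Z|-r$. By (2), $\mathrm E\,q^{-Y}\le1$. Call $Z$ *exceptional* if $|Z|<k_*$, or if $|Z|\le q^{2r}$ and $Z$ contains a pair with $p<1/q-\eta$.

The first event has probability at most $k_*q^{-r}$. For the second, condition on the history $m$ steps earlier, and let $k'$ be the list size at that time. A union bound over pairs gives the bound $q^{2r}k'(1/q-\eta)^m$, while (2) gives $q^{2r+m}/k'$. Their geometric mean is at most $q^{-r}$.

If $Z$ is not exceptional, the conditional mean of $\xi$ is at least $\min(Y+c-2\delta,r-1)$. For $|Z|\le q^{2r}$, this follows from (18). For larger $Z$, it follows from (2), which gives $\mathrm E\min(\tau',2r)\ge2r-1$.

In all cases, $\xi\ge-r-[K-r-\tau]^+$, and the last term has mean at most $q^{-r}$ by (16). Therefore
$$\mathrm E\,\xi\ge c-2\delta+\mathrm E\min(Y,r-1-c)-\bigl(2r(k_*+1)+1\bigr)q^{-r}.$$
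Jensen's inequality gives $\mathrm E\min(Y,y)\ge-\log_q(1+q^{-y})$. Taking $r$ large and allowing for the coupling error proves (17).

We now return to the channel. By convexity of $[\cdot]^+$, it suffices to treat deterministic codes. The packets received by time $n$ are distributed as the first $M_n$ entries of a random ordering of the first $n$ packets. The receivers are independent given $v$, so
$$\Pr(T\le n)\le\mathrm E\bigl[\Pr(M_n\ge K+\xi\mid v)^J\bigr],$$
where $M_n$ is independent of $(v,\xi)$.

Suppose that $|n-K/(1-\varepsilon)|\le K^{2/3}$. The binomial probabilities are uniformly $O(K^{-1/2})$, and their successive differences are $O(K^{-1})$. For every integer $j$, the difference $\Pr(M_n\ge K+j)-a_n$ is therefore $O(|j|K^{-1/2})$ and equals $-jb_n+O(j^2/K)$.

By (16), $\mathrm E\xi^2$ is bounded for fixed $W$. Expanding the $J$-th power about $a_n$ and using (17) gives
$$\Pr(T\le n)\le A_n(c)+4\delta Jb_n+O(1/K).$$
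The last two terms total at most $4\delta J/(1-\varepsilon)+O(K^{-1/3})$ over this range of $n$.

Above the range, $\Pr(T\le n)-A_n(c)\le J(1-a_n)+cJb_n$. Below it, (16) bounds the same difference by
$$\Pr(M_n>K-\sqrt K)+q^{-\sqrt K}+cJb_n .$$
By Hoeffding's inequality, both contributions sum to $o(1)$. Since $\delta$ is arbitrary, the first assertion follows.

For RLNC, $F(n)=\Pr(M_n\ge K+\omega)$, where $\mathrm E\omega\to c_q$ and $\mathrm E\omega^2$ is bounded. Inside the range, the same expansion gives $F(n)^J=A_n(c_q)+o(1)b_n+O(1/K)$ uniformly. Outside it, use $F(n)\le a_n$, $1-F(n)\le\mathrm E\min(1,q^{K-M_n})$ and Hoeffding's inequality. This proves the second assertion. ∎
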